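\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\mathcal{A}}
\newcommand{\tB}{\mathcal{B}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\smin}{s_{\min}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Smoothed analysis of Kaczmarz methods for t-product systems with many rectangular factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interlaced Kaczmarz methods solve a system with two factors without forming their product, but their guarantees require the outer factor to be injective. We study t-product systems $\tA_k\cdots\tA_1\tX=\tY$ in which each factor is an arbitrary tensor of norm at most one plus Gaussian noise of size $\sigma_i\le 1/3$. The widths may rise and fall in any pattern. We assume that one width is smaller than all others by at least $\delta N$, where $N$ is the largest width, and that $N$ is large (at least of order $(k/\delta)^4$, up to logarithms, for equal noise levels). The condition number of the product can be exponential in $k$. We prove that, with high probability, an efficiently computable rescaling turns the chain of intermediate equations into a system with condition number $O(\delta^{-1}\sum_i\sigma_i^{-1})$. An interlaced Kaczmarz method then solves every consistent system in a number of passes that is polynomial in this quantity and logarithmic in the accuracy. The underlying singular value bound is sharp up to a constant. In contrast, for small total noise and large $N$, every randomized matrix--vector algorithm needs $\Omega(\prod_i(5\sigma_i)^{-1})$ products in the same model to solve least-squares or least-norm problems within a factor of two.
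\end{abstract}
\maketitle

\section{Introduction}

A measurement operator is often a composition of simpler ones. An image may be padded, blurred several times and subsampled before it is recorded. When every stage is a t-product, recovering the signal means solving
\begin{equation}\label{eq:full}
\tA\tX=\tY,\qquad \tA=\tA_k\cdots\tA_1,
\end{equation}
where $\tA_i\in\R^{n_i\times n_{i-1}\times p}$, $\tX\in\R^{n_0\times l\times p}$ and $\tY\in\R^{n_k\times l\times p}$. We call $n_0,\dots,n_k$ the \emph{widths}. With $\tX_0=\tX$ and $\tX_k=\tY$, the system is equivalent to the chain
\begin{equation}\label{eq:chain}
\tA_i\tX_{i-1}=\tX_i,\qquad i=1,\dots,k.
\end{equation}

For $k=2$, Castillo et al.~\cite{source} interlace block Kaczmarz steps on these equations. The resulting rate is set by the worse of the two factors, rather than by their product. However, information travels only from $\tY$ towards $\tX$, so the outer equation must determine $\tX_1$ by itself. When it does not, their methods fail in experiments, even for Gaussian factors \cite[Table 1 and Appendix]{source}. One can then work with $\tA$ directly, but its condition number may be exponential in $k$.

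We ask whether the advantage of the factorized form survives for general shapes. Good conditioning of the individual factors is not enough, since every contraction is a product of a matrix with orthonormal rows and a matrix with orthonormal columns. We therefore use smoothed analysis: the factors are chosen adversarially and then slightly perturbed. Under a gap condition on the widths, the advantage survives for consistent systems of any depth. For least squares it does not.

\subsection{Notation and Definitions}

Calligraphic letters denote tensors, and a subscript $i$ labels a factor. The letters $c,C$ denote positive absolute constants that may change between appearances. For a matrix $M$, we write $\|M\|$ for its operator norm, $\smin(M)=\min_{\|z\|=1}\|Mz\|$, and $s_{\min+}(M)$ for its smallest positive singular value. Its condition number is $\|M\|/s_{\min+}(M)$. All algorithms use exact arithmetic.

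We use the t-product only through the following description.

\begin{fact}[\cite{KM}]\label{fact:fourier}
Apply the unnormalized discrete Fourier transform to every tube of a tensor, and call the resulting $p$ frontal slices its Fourier slices. The t-product, the adjoint $^*$ and the pseudoinverse $^\dagger$ act on each Fourier slice as the corresponding matrix operations. The squared Frobenius norm of a tensor is the average of those of its Fourier slices. A tensor is real exactly when opposite frequencies carry complex conjugate slices.
\end{fact}

The norm $\|\tA\|$ is the largest operator norm of a Fourier slice. A tube $\omega\in\R^{1\times1\times p}$ is \emph{positive} if its Fourier coefficients are positive. It acts on a tensor by multiplying each Fourier slice by the corresponding coefficient. A \emph{sweep} consists of one t-product of each $\tA_i$ and each $\tA_i^*$ with a lateral slice.

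\begin{assumption}\label{ass}
Let $N=\max_i n_i$, and let $C_0$ be a sufficiently large absolute constant.
\begin{enumerate}
\item There are an index $b\in\{0,\dots,k\}$ and $d\ge1$ such that $n_i\ge n_b+d$ for all $i\ne b$.
\item We have $\tA_i=\tB_i+\sigma_i\tG_i$, where $\tB_i$ is deterministic, $\|\tB_i\|\le1$ and $0<\sigma_i\le1/3$. All entries of the $\tG_i$ are independent centered Gaussians. Those in frontal slice $j$ have variance $\varrho_j/N$, where $\varrho_j\ge0$ and $\sum_j\varrho_j=1$.
\item With $\sigma_{\max}=\max_i\sigma_i$ and
\[
\kappa=\frac Nd\sum_{i=1}^k\frac1{\sigma_i},
\]
we have $N\ge C_0(\sigma_{\max}\kappa)^4\log^3(2Np)$.
\end{enumerate}
\end{assumption}

The case $p=1$ is that of matrices. Taking $\tB_i=0$ and $\varrho_j=1/p$ gives, up to scale, the ensemble tested in \cite{source}. Since $\sigma_{\max}\kappa\ge k$, part (3) implies $k\le N$.

\subsection{Related Work}

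\subsubsection{Kaczmarz Methods for Factorized Systems}
Strohmer and Vershynin \cite{SV} proved linear convergence of the randomized Kaczmarz method. Block, extended and t-product versions are analyzed in \cite{NT,ZF,MM}, and projections in a weighted norm in \cite{GR}. Interlacing was introduced for matrices by Ma, Needell and Ramdas \cite{MNR}, who also explain its failure for an underdetermined outer factor. Castillo et al.\ \cite{source} extend it to tensors and blocks, with the method FacTBRK for consistent systems and FacTBREK for least squares.

\subsubsection{Smoothed Analysis and Random Products}
The smoothed condition number of one matrix is studied in \cite{SST,BC}. Our singular value bound can be read as a version, for a chain of noncentered factors, of the lower edge in the Bai--Yin law \cite{BY}. Some gap between the widths is necessary: for one square $N\times N$ matrix, a solver needs $\Omega(N)$ matrix--vector products even after Gaussian smoothing \cite{DMMM}.

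For long products in a fixed dimension, noise forces the singular values apart exponentially \cite{AFGQ,BDQ}. Thus smoothing cannot be expected to make $\tA$ itself well conditioned. Message passing methods for chains of centered Gaussian matrices have been analyzed for random signals in the limit of large width \cite{MKMZ}. Our upper bounds allow arbitrary means and hold for all consistent right-hand sides at once. We know of no earlier iteration bound for this model that is polynomial in $k$ and independent of $N$, even for matrices.

\subsubsection{Free Probability, Scaling and Lower Bounds}
We pass from Gaussian matrices to free operators using Bandeira, Boedihardjo and van Handel \cite{BBH}. Computing spectral edges of such operators on Fock space goes back to Lehner \cite{Leh}, and variational formulas for their extreme singular values appear in \cite{PH}. The additional problem here is to choose a scaling for which the lower edge is large, whatever the means $\tB_i$ are. We use convexity of a log-determinant for this, an idea familiar from Barthe \cite{Bar}. The reduction of optimal diagonal scaling to a convex problem is also classical \cite{BM}. Our hardness result is a reduction from the matrix--vector lower bound of Derezi\'nski, Epperly and Meyer \cite{DEM}, in the form given by Shamir \cite{Sha}.

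\subsection{Contributions}

Algorithm~\ref{alg} projects onto a block of equations from \eqref{eq:chain} and corrects \emph{both} unknowns that occur in it. Positive tubes $\omega_0,\dots,\omega_{k-1}$ determine how the correction is shared. For $k=2$, its two kinds of update become those of FacTBRK in the limit $\omega_1\to0$.

\begin{algorithm}
\caption{Two-sided interlaced tensor block Kaczmarz}\label{alg}
\begin{algorithmic}[1]
\State $\tX_0,\dots,\tX_{k-1}\gets0$, \ $\tX_k\gets\tY$, \ $\omega_k\gets0$
\For{$t=1,2,\dots$}
\State Draw a factor $i$ and a set $\mu\subseteq\{1,\dots,n_i\}$ from a fixed distribution, independently of the past
\State $\mathcal S\gets(\tA_i)_{\mu::}$
\State $\mathcal R\gets(\omega_{i-1}\mathcal S\mathcal S^*+\omega_i\mathcal I)^\dagger\big(\mathcal S\tX_{i-1}-(\tX_i)_{\mu::}\big)$
\State $\tX_{i-1}\gets\tX_{i-1}-\omega_{i-1}\mathcal S^*\mathcal R$, \quad $(\tX_i)_{\mu::}\gets(\tX_i)_{\mu::}+\omega_i\mathcal R$
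\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following holds with probability at least $1-e^{-\sqrt N}$ over the noise. Given $\kappa$ and $\xi\in(0,1)$, a randomized procedure uses $O(k^3\kappa\log^2(Np\kappa/\xi))$ sweeps and returns positive tubes $\omega_0,\dots,\omega_{k-1}$. With probability at least $1-\xi$, for every $\tY$ for which \eqref{eq:full} is consistent, there is a solution $\tX^\ddagger$ of \eqref{eq:full} with these properties.
\begin{enumerate}
\item If each row slice of each factor is included in a step with probability at least $\pi$, then the iterates of Algorithm~\ref{alg} satisfy
\[
\E\|\tX_0^{(t)}-\tX^\ddagger\|_F^2\le(C\kappa)^{2k}\Big(1-\frac{c\pi}{\kappa^2}\Big)^t\|\tA^\dagger\tY\|_F^2 .
\]
\item At each frequency, the rescaled chain has condition number $O(\kappa)$. Conjugate gradients on its normal equations approximates $\tX^\ddagger$ to error $\epsilon\|\tA^\dagger\tY\|_F$ in $O(\kappa(k\log\kappa+\log(1/\epsilon)))$ sweeps per lateral slice of $\tY$.
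\end{enumerate}
\end{theorem}

\begin{remark}
With uniformly sampled single rows, Algorithm~\ref{alg} needs $O(\kappa^2(k\log\kappa+\log(1/\epsilon)))$ passes over the data. The weights are computed once, without knowledge of the $\tB_i$. If $b=0$, the solution is unique. If $b=k$, every $\tY$ is consistent. For $b>0$, the solution $\tX^\ddagger$ need not have least norm.
\end{remark}

Theorem~\ref{thm:main} rests on a singular value estimate. For matrices $A_1,\dots,A_k$ and $\lambda\in(0,\infty)^{k-1}$, define a block bidiagonal matrix $M(\lambda)$, acting on $z=(z_0,\dots,z_{k-1})$, by
\begin{equation}\label{eq:M}
(M(\lambda)z)_i=A_iz_{i-1}-\lambda_iz_i\quad(i<k),\qquad (M(\lambda)z)_k=A_kz_{k-1}.
\end{equation}
It is injective exactly when $A_k\cdots A_1$ is.

\begin{theorem}\label{thm:sv}
Let $b=0$.
\begin{enumerate}
\item Under Assumption~\ref{ass}, there is a deterministic $\lambda$ for each frequency such that, with probability at least $1-e^{-\sqrt N}$, the Fourier slices of the factors satisfy $\smin(M(\lambda))\ge1/(5\kappa)$ at all frequencies. In particular, $\tA$ stays injective when every factor is changed by less than $1/(5\kappa)$ in norm.
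\item Fix $k$ and the $\sigma_i$. Let $p=1$, $\tB_i=0$, $n_1=\dots=n_k=N$ and $n_0=N-d$, with $N\to\infty$ and $d/N\to\delta\in(0,1)$. With probability tending to one, changing each factor by at most $1/\kappa$ can destroy injectivity, and so $\smin(M(\lambda))\le1/\kappa$ for every $\lambda$.
\end{enumerate}
\end{theorem}

The last result shows that Theorem~\ref{thm:main} has no counterpart for least-squares or least-norm solutions.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Let $k\ge2$ and $\sum_i\sigma_i\le c$. Let $N$ be even and sufficiently large in terms of $k$ and the $\sigma_i$. In Assumption~\ref{ass}, take $p=1$, $n_0=N/2$ and $n_1=\dots=n_k=N$, and write $A=A_k\cdots A_1$. Consider the tasks
\begin{enumerate}
\item given $y$, find $x$ with $\|Ax-y\|\le2\min_z\|Az-y\|$;
\item given $y$, find $u$ with $\|A^*u-y\|\le c\|y\|$ and $\|u\|\le2\|(A^*)^\dagger y\|$.
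\end{enumerate}
A randomized algorithm may read $A_2,\dots,A_k$ and make at most $q$ matrix--vector products with $A_1$ or $A_1^*$. Fix one of the two tasks. If, for all means and all $y$ chosen before the noise, the algorithm succeeds with probability at least $3/4$, then
\[
q\ge c\prod_{i=1}^k\frac1{5\sigma_i}.
\]
\end{theorem}

\begin{remark}
For these shapes and $\sigma_i=c/k$, we have $\kappa=O(k^2)$. Consistent systems then cost polynomially many sweeps in $k$, up to logarithms of $N$ and $1/\epsilon$, while least squares costs $k^{\Omega(k)}$.
\end{remark}

\subsection{Organization of the paper}
Subsections~\ref{sub:lemmas} and~\ref{sub:sv} prove Theorem~\ref{thm:sv}(1). Subsection~\ref{sub:weights} shows how to compute weights, and Subsection~\ref{sub:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorems~\ref{thm:sv}(2) and~\ref{thm:hard}.

\section{Convergence Analysis}

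Fix a frequency, and write $A_i=B_i+\sigma_iG_i$ for the Fourier slices. The entries of the $G_i$ are independent. Each has the form
\begin{equation}\label{eq:entry}
N^{-1/2}\sum_{j=1}^p\zeta_jg_j,\qquad \sum_j|\zeta_j|^2=1,
\end{equation}
with independent real standard Gaussians $g_j$ and coefficients $\zeta_j\in\mathbb C$ common to all entries.

Until Subsection~\ref{sub:main} we take $b=0$. Set $\Delta_i=N/(\kappa\sigma_i)$. Apart from the lower bound on $N$, we use only
\begin{equation}\label{eq:tall}
n_0+d\le n_i\le N\quad(i\ge1),\qquad \Delta_i\ge2,\qquad \sum_i\Delta_i\le d .
\end{equation}
The results will therefore also apply to a part of a longer chain, with the same $N$, $d$ and $\kappa$.

\subsection{Fundamental Lemmas}\label{sub:lemmas}

Let $D=\E M(\lambda)$, which is \eqref{eq:M} with $B_i$ in place of $A_i$. Let $P_i$ project onto its $i$th block of rows, of size $n_i$. Let $Q_i$ project onto its $i$th block of columns, of size $n_{i-1}$. For $\tau\in(0,\infty)^k$, put
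\[
T=\sum_i\tau_iP_i,\qquad S=\sum_i\tau_iQ_i,\qquad \tilde D=T^{-1/2}DS^{-1/2},
\]
\[
r_i=\tr P_i(I+\tilde D\tilde D^*)^{-1},\qquad q_i=\tr Q_i(I+\tilde D^*\tilde D)^{-1}.
\]
The matrices $\tilde D\tilde D^*$ and $\tilde D^*\tilde D$ have the same nonzero eigenvalues, so
\begin{equation}\label{eq:index}
\sum_i(r_i-q_i)=n_k-n_0\ge d.
\end{equation}
Thus $r_i-q_i$ is the share of factor $i$ in the excess of equations over unknowns. The first lemma shows that $\lambda$ can be chosen to give every factor a prescribed share, regardless of the $B_i$.

\begin{lemma}\label{lem:balance}
There are $\lambda$ and $\tau$ such that, for every $i$,
\[
r_i-q_i\ge\Delta_i\qquad\text{and}\qquad \tau_i^2=\frac{\sigma_i^2(r_i+q_i)}{2N}\le\sigma_i^2 .
\]
\end{lemma}

\begin{proof}
Fix $\tau$ in the box $\prod_i[\sigma_i\sqrt{\Delta_i/(2N)},\sigma_i]$. For $i<k$, put $\theta_i=\log\lambda_i$ and $m_i=n_i-n_0-\sum_{j\le i}\Delta_j$. By \eqref{eq:tall}, $0<m_i<n_i$. Consider
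\[
F(\theta)=\tfrac12\log\det(I+\tilde D^*\tilde D)-\sum_{i<k}m_i\theta_i .
\]
Increasing $\theta_i$ by $h$ multiplies the first $i$ block rows of $\tilde D$ by $e^h$ and the first $i$ block columns by $e^{-h}$. Differentiating the determinant gives
\begin{equation}\label{eq:grad}
\frac{\partial F}{\partial\theta_i}=\sum_{j\le i}\big[(n_j-r_j)-(n_{j-1}-q_j)\big]-m_i=\sum_{j\le i}\big[\Delta_j-(r_j-q_j)\big].
\end{equation}

By Cauchy--Binet, $\det(I+\tilde D^*\tilde D)$ is the sum of the squared moduli of all minors of $\tilde D$, including the empty one. Since $\theta$ acts by scaling rows and columns, each minor is a constant times the exponential of a linear function of $\theta$. Hence $F$ is convex.

For $J\subseteq\{1,\dots,k-1\}$, take the block rows $i\in J$ and the block columns $i+1$ with $i\in J$. This submatrix is block triangular, and its determinant has modulus
\[
\prod_{i\in J}\big(\lambda_i/\sqrt{\tau_i\tau_{i+1}}\big)^{n_i}\ge\prod_{i\in J}e^{n_i\theta_i}.
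\]
The exponent vectors of these minors affinely span $\R^{k-1}$, so $F$ is strictly convex. Choosing $J=\{i:\theta_i>0\}$ gives
\[
F(\theta)\ge\sum_{i<k}\min(m_i,n_i-m_i)\,|\theta_i|,
\]
uniformly in $\tau$. Therefore $F$ has a unique minimizer, which depends continuously on $\tau$.

At the minimizer, \eqref{eq:grad} gives $r_i-q_i=\Delta_i$ for $i<k$, and \eqref{eq:index} gives $r_k-q_k\ge\Delta_k$. In particular, $\Delta_i\le r_i+q_i\le2N$. So $\tau\mapsto\big(\sigma_i\sqrt{(r_i+q_i)/(2N)}\big)_i$ is a continuous map from the box to itself. Brouwer's theorem provides a fixed point.
\end{proof}

Fix this $\lambda$ and $\tau$. Write $M=M(\lambda)=D+\sum_ag_aC_a$, where the $g_a$ are independent real standard Gaussians. By \eqref{eq:entry}, the coefficients $C_a$ are the matrices $\sigma_i\zeta_jN^{-1/2}e_\alpha e_\beta^*$, where $(\alpha,\beta)$ is a position in the $i$th diagonal block.

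Let $\ell_a$ be the creation operators on the full Fock space. We need only the relations $\ell_a^*\ell_a=I$ and $\ell_a^*\ell_{a'}=0$ for $a\ne a'$. The operators $\ell_a+\ell_a^*$ form a free semicircular family. The \emph{free model} of a Gaussian matrix is obtained by substituting them for the $g_a$. Suppressing tensor products with the identity, we have
\[
M_\free=D+L+R^*,\qquad L=\sum_aC_a\otimes\ell_a,\qquad R=\sum_aC_a^*\otimes\ell_a .
\]

\begin{lemma}\label{lem:free}
For every vector $x$, we have $\|M_\free x\|\ge\|x\|/(4\kappa)$.
\end{lemma}

\begin{proof}
We construct a test vector $u$ for which $\re\langle u,M_\free x\rangle$ is large. Direct inversion gives
\[
K=\begin{pmatrix}T&D\\-D^*&S\end{pmatrix},\qquad K^{-1}=\begin{pmatrix}Y&W\\-W^*&Z\end{pmatrix},
\]
where
\begin{gather*}
Y=T^{-1/2}(I+\tilde D\tilde D^*)^{-1}T^{-1/2},\qquad Z=S^{-1/2}(I+\tilde D^*\tilde D)^{-1}S^{-1/2},\\
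W=-T^{-1/2}\tilde D(I+\tilde D^*\tilde D)^{-1}S^{-1/2}.
\end{gather*}
Since $s/(1+s^2)\le1/2$, we have $\|P_iWQ_i\|\le1/(2\tau_i)$.

Put $\gamma_i=\sigma_i^2(r_i-q_i)/(2N\tau_i)>0$. The relations for the $\ell_a$ and Lemma~\ref{lem:balance} give
\begin{align}
L^*YL&=\sum_aC_a^*YC_a=\sum_i\frac{\sigma_i^2r_i}{N\tau_i}Q_i=\sum_i(\tau_i+\gamma_i)Q_i,\label{eq:LYL}\\
R^*ZR&=\sum_aC_aZC_a^*=\sum_i\frac{\sigma_i^2q_i}{N\tau_i}P_i=\sum_i(\tau_i-\gamma_i)P_i,\label{eq:RZR}\\
L^*WR&=\sum_aC_a^*WC_a^*=\Big(\sum_j\bar\zeta_j^{\,2}\Big)\sum_i\frac{\sigma_i^2}N(P_iWQ_i)^{\mathsf T}.\label{eq:LWR}
\end{align}
For a positive vector $w\in\R^k$, write $\|u\|_w^2=\sum_iw_i\|P_iu\|^2$ on the row side and $\|v\|_w^2=\sum_iw_i\|Q_iv\|^2$ on the column side. If $K(u,v)=(f,f')$, then
\begin{equation}\label{eq:energy}
\|u\|_\tau^2+\|v\|_\tau^2=\langle f,Yf\rangle+\langle f',Zf'\rangle,
\end{equation}
because both sides equal $\re\langle(u,v),(f,f')\rangle$.

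Taking $(f,f')=(0,Ru')$ in \eqref{eq:energy} and using \eqref{eq:RZR} shows that $\|WRu'\|_\tau\le\|u'\|_{\tau-\gamma}$ for all $u'$. Thus $WR$ is a strict contraction for $\|\cdot\|_\tau$, and the equation
\[
u=YLx+WRu
\]
has a solution $u$. Define $v$ by $(u,v)=K^{-1}(Lx,Ru)$. Then $Sv=D^*u+Ru$, and \eqref{eq:energy} becomes
\begin{equation}\label{eq:v}
\|v\|_\tau^2=\|x\|_{\tau+\gamma}^2-\|u\|_\gamma^2 .
\end{equation}
Using \eqref{eq:LYL}, \eqref{eq:LWR} and then \eqref{eq:v}, we obtain
\begin{align*}
\re\langle u,M_\free x\rangle
&=\re\langle YLx+WRu,Lx\rangle+\re\langle Sv,x\rangle\\
&\ge\|x\|_{\tau+\gamma}^2-\sum_i\frac{\sigma_i^2}{2N\tau_i}\|P_iu\|\|Q_ix\|-\tfrac12\|x\|_\tau^2-\tfrac12\|v\|_\tau^2\\
&=\tfrac12\|x\|_\gamma^2+\tfrac12\|u\|_\gamma^2-\sum_i\frac{\sigma_i^2}{2N\tau_i}\|P_iu\|\|Q_ix\|\\
&\ge\sum_i\frac{\sigma_i^2(r_i-q_i-1)}{2N\tau_i}\cdot\frac{\|P_iu\|^2+\|Q_ix\|^2}2 .
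\end{align*}
Since $\tau_i\le\sigma_i$ and $r_i-q_i-1\ge\Delta_i/2$, the first fraction in each summand is at least $\sigma_i\Delta_i/(4N)=1/(4\kappa)$. For $x\neq0$ it follows that $u\ne0$ and $\|u\|\|M_\free x\|\ge\|u\|\|x\|/(4\kappa)$.
\end{proof}

\begin{remark}
When all $B_i$ vanish, Lemma~\ref{lem:balance} has an explicit solution. Put $j_i=n_0+\Delta_1+\dots+\Delta_i$ for $0\le i<k$, and $j_k=n_k$. The choices $\tau_i^2=\sigma_i^2(j_{i-1}+j_i)/(2N)$ and $\lambda_i^2=\tau_i\tau_{i+1}(n_i/j_i-1)$ give $r_i=j_i$ and $q_i=j_{i-1}$.
\end{remark}

\subsection{The smallest singular value}\label{sub:sv}

\begin{fact}[{\cite[Section 2]{BBH}}]\label{fact:bbh}
Let $H=H_0+\sum_ag_aH_a$ be an $m\times m$ matrix with Hermitian coefficients. Let $\sigma(H)^2=\|\sum_aH_a^2\|$, and let $v(H)^2$ be the operator norm of the covariance matrix of its entries. For $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within distance
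\[
C\big(\sigma(H)^{1/2}v(H)^{1/2}(\log m)^{3/4}+v(H)\,t\big)
\]
of the spectrum of $H_\free$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:sv}(1)]
Let $\gamma_0=1/(4\kappa)$ and
\[
H=\begin{pmatrix}\gamma_0I&M\\M^*&-\gamma_0I\end{pmatrix}.
\]
Let $-\sqrt2\gamma_0<s<\gamma_0$. The upper left block of $H_\free-sI$ is positive definite. By Lemma~\ref{lem:free}, its Schur complement is at most $-(2\gamma_0^2-s^2)/(\gamma_0-s)<0$. Hence the spectrum of $H_\free$ avoids $(-\sqrt2\gamma_0,\gamma_0)$.

We have $\sigma(H)\le\sigma_{\max}$, $v(H)\le\sigma_{\max}\sqrt{2/N}$ and $m\le2N^2$. Take $t^2=\sqrt N+\log(4p)\le2\sqrt N$. By Assumption~\ref{ass}(3), the distance in Fact~\ref{fact:bbh} is at most
\[
C\sigma_{\max}N^{-1/4}\log^{3/4}(2N)\le\gamma_0/10 .
\]
The number $-\sqrt{\gamma_0^2+\smin(M)^2}$ is an eigenvalue of $H$. On the event of Fact~\ref{fact:bbh}, it is therefore at most $-(\sqrt2-0.1)\gamma_0$, which forces $\smin(M)\ge0.8\gamma_0$. Thus
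\begin{equation}\label{eq:onefreq}
\mathbb P\big[\smin(M(\lambda))<1/(5\kappa)\big]\le e^{-\sqrt N}/(4p).
\end{equation}
A union bound covers all frequencies. Changing each factor by less than $1/(5\kappa)$ changes $M(\lambda)$ by a block diagonal matrix of norm less than $1/(5\kappa)$, which preserves injectivity.
\end{proof}

\subsection{Computing the weights}\label{sub:weights}

The vector $\lambda$ above depends on the unknown means. We now find a substitute from the noisy factors alone. In this subsection the $A_i$ are fixed and satisfy $\|A_i\|\le2$.

For positive $\alpha_i$ and $\beta_i$, define
\[
(M[\alpha,\beta]z)_i=\alpha_iA_iz_{i-1}-\beta_iz_i,\qquad z_k=0 .
\]
If $\alpha_i\le1/4$ and $\beta_i\le1$, then $\|M[\alpha,\beta]\|\le3/2$. One matrix of this form is $\widehat M(\lambda)$, obtained from $M(\lambda)$ by dividing block row $i<k$ by $\max(4,\lambda_i)$ and block row $k$ by $4$.

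\begin{lemma}\label{lem:normalize}
From any $z$, one sweep produces $z'$ with $\|z'-z\|\le2\|\widehat M(\lambda)z\|$ and $\|M(\lambda)z'\|\le8\|\widehat M(\lambda)z\|$.
\end{lemma}

\begin{proof}
Set $z_0'=z_0$. For $i=1,\dots,k-1$, set $z_i'=A_iz_{i-1}'/\lambda_i$ if $\lambda_i>4$, and $z_i'=z_i$ otherwise. Write $f=\widehat M(\lambda)z$ and $e=z'-z$.

If $\lambda_i>4$, then $e_i=f_i+A_ie_{i-1}/\lambda_i$ and $(M(\lambda)z')_i=0$. In the other block rows, $e_i=0$ and $(M(\lambda)z')_i=4f_i+A_ie_{i-1}$. Hence $\|e\|\le\|f\|+\|e\|/2$ and $\|M(\lambda)z'\|\le4\|f\|+2\|e\|$.
\end{proof}

\begin{lemma}\label{lem:search}
Put $g=1/(5\kappa)$ and $\eta=g/100$. Suppose that $\smin(M(\lambda))\ge g$ for some unknown $\lambda$. With probability at least $1-\xi$, one can use $O(k^3\kappa\log^2(N\kappa/\xi))$ sweeps to find $\alpha_i\in[c/\kappa,1/4]$ and $\beta_i\in[c/\kappa,1]$ with $\smin(M[\alpha,\beta])\ge\eta$.
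\end{lemma}

\begin{proof}
\emph{A bounded target.} Lemma~\ref{lem:normalize} gives $\|z\|\le(8/g+2)\|\widehat M(\lambda)z\|$, so $\smin(\widehat M(\lambda))\ge g/10$. Let $\vartheta=g/50$, and let $\lambda_i^\circ$ be the point of $[\vartheta,1/\vartheta]$ nearest to $\lambda_i$. This replacement changes each diagonal block of $\widehat M$ by at most $2\vartheta$, and each superdiagonal block by at most $\vartheta/4$. Therefore $\smin(\widehat M(\lambda^\circ))\ge g/20$ and $\smin(M(\lambda^\circ))\ge g/5$.

Parametrize $\lambda_i=\sqrt{w_i/w_{i+1}}$ by $w\in(0,\infty)^k$, and substitute $z_{i-1}=\sqrt{w_i}\,x_{i-1}$ and $x_k=0$. Then
\[
\|M(\lambda)z\|^2-\frac{g^2}{50}\|z\|^2=\sum_iw_i\Big(\|A_ix_{i-1}-x_i\|^2-\frac{g^2}{50}\|x_{i-1}\|^2\Big)=:\phi_x(w)
\]
is linear in $w$. Let $w^\circ$ correspond to $\lambda^\circ$, with $w_1^\circ=1$. For every $x$, the function $\phi_x$ is nonnegative on the box $\Omega=\prod_i[w_i^\circ,2w_i^\circ]$. This box lies in the known polytope
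\[
\Pi=\{w:\ 1\le w_1\le2,\ \ \vartheta^2w_i/2\le w_{i+1}\le2w_i/\vartheta^2\ \text{ for } i<k\}.
\]
Moreover, $\Pi$ lies in a ball of radius $(C\kappa)^{Ck}$, and $\Omega$ contains a ball of radius $(C\kappa)^{-Ck}$.

\emph{Testing a point.} Given $w\in\Pi$, let $M$ and $\widehat M$ be the corresponding matrices. Run the Lanczos method on $3I-\widehat M^*\widehat M$, regarded as a real matrix, from a uniformly random unit vector. For a positive definite matrix of order $m$, the relative error in the largest eigenvalue after $j$ steps exceeds $\epsilon$ with probability at most $1.648\sqrt m\,e^{-\sqrt\epsilon(2j-1)}$ \cite{KW}. So $O(\kappa\log(N/\xi'))$ sweeps give, with probability at least $1-\xi'$, a unit vector $z$ with
\[
\|\widehat Mz\|^2\le\smin(\widehat M)^2+\eta^2 .
\]
If $\|\widehat Mz\|^2\ge2\eta^2$, then $\smin(\widehat M)\ge\eta$, and we return the coefficients of $\widehat M$. They lie in the stated ranges because $w\in\Pi$. Otherwise, Lemma~\ref{lem:normalize} gives $z'$ with $\|z'\|\ge0.97$ and
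\[
\|Mz'\|^2<128\eta^2<\frac{g^2}{50}\|z'\|^2 .
\]
The corresponding $x$ has $\phi_x(w)<0$, so $\phi_x$ separates $w$ from $\Omega$.

\emph{The search.} Apply the ellipsoid method \cite{GLS} in $\R^k$ with this test. A center outside $\Pi$ is separated from $\Omega$ by a constraint of $\Pi$. Each cut retains $\Omega$ and multiplies the volume by at most $e^{-1/(2k+2)}$. A point is therefore accepted within $O(k^3\log\kappa)$ rounds. Take $\xi'$ to be $\xi$ divided by this bound.
\end{proof}

\subsection{The interlaced method}\label{sub:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The event.} After multiplication by a fixed phase, the variable \eqref{eq:entry} has independent real and imaginary parts, with variances summing to $1/N$. A real matrix with at most $N$ rows and columns and independent $\mathcal N(0,1/N)$ entries has norm at most $2.1$, except with probability $e^{-N/200}$. Hence $\|G_i\|\le3$ and $\|A_i\|\le2$ for all factors and frequencies, except with probability $2kp\,e^{-N/200}\le e^{-\sqrt N}/2$.

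Now let $b$ be arbitrary. Each of the chains $A_{b+1},\dots,A_k$ and $A_b^*,\dots,A_1^*$, listed in order of application, starts at width $n_b$ and satisfies \eqref{eq:tall}. An empty chain is omitted. By \eqref{eq:onefreq}, both satisfy the singular value hypothesis of Lemma~\ref{lem:search} at all frequencies, except with probability $e^{-\sqrt N}/2$.

Run the procedure of Lemma~\ref{lem:search} on both chains with failure probability $\xi/(2p)$. Treat one frequency from each opposite pair, and use the same coefficients for the other. A t-product supplies one matrix--vector product at each of these frequencies, so the runs share their sweeps. This gives the stated setup cost.

\emph{Joining the two chains.} Fix a frequency. The matrix $M=M[\alpha,\beta]$ of the whole chain has the form
\[
M=\begin{pmatrix}M_V&-\beta_bE\\0&M_U\end{pmatrix},\qquad\|E\|=1 .
\]
Here $M_U$ is the matrix of the chain $A_{b+1},\dots,A_k$. With its blocks in reverse order, $M_V^*$ is the matrix of the chain $A_b^*,\dots,A_1^*$. Use the computed coefficients in these two blocks, and set $\beta_b=\eta$. If $b\in\{0,k\}$, only one diagonal block is present.

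We have $\smin(M_U)\ge\eta$ and $\smin(M_V^*)\ge\eta$. A vector $(f,f')$ in the range of $M$ has the preimage $(z,z')$ given by $z'=M_U^\dagger f'$ and $z=M_V^\dagger(f+\eta Ez')$. Its norm is at most $2\|(f,f')\|/\eta$. Consequently,
\begin{equation}\label{eq:cond}
\|M\|\le3/2,\qquad s_{\min+}(M)\ge\eta/2=1/(1000\kappa).
\end{equation}

\emph{The iteration.} At this frequency, define $\omega_0=1$ and $\omega_i=\omega_{i-1}(\beta_i/\alpha_i)^2$ for $0<i<k$. These numbers agree at opposite frequencies, so they are the Fourier coefficients of real positive tubes.

Let $y$ be a column of the Fourier slice of $\tY$. Substitute $x_i=\sqrt{\omega_i}\,z_i$ for $i<k$ in \eqref{eq:chain}, and multiply equation $i$ by $\alpha_i/\sqrt{\omega_{i-1}}$. The result is a consistent system with matrix $M$. Let $z^\ddagger$ be its least-norm solution. Then $z_0^\ddagger$ solves $Ax=y$, where $A=A_k\cdots A_1$, and these vectors define $\tX^\ddagger$. Comparing with the solution of the chain that starts at $x_0=A^\dagger y$ gives
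\begin{equation}\label{eq:init}
\|z^\ddagger\|^2\le\sum_{i<k}4^i\omega_i^{-1}\|A^\dagger y\|^2\le(C\kappa)^{2k}\|A^\dagger y\|^2 .
\end{equation}

By Lagrange multipliers, a step of Algorithm~\ref{alg} is the correction $(e_0,\dots,e_{k-1})$ that satisfies the sampled equations and minimizes $\sum_{i<k}\|e_i\|^2/\omega_i$. In the variable $z$, it is therefore the orthogonal projection onto those equations. The error $e=z-z^\ddagger$ stays in the range of $M^*$. If $M_\mu$ denotes the sampled rows, the step reduces $\|e\|^2$ by $\|M_\mu^\dagger M_\mu e\|^2\ge\|M_\mu e\|^2/\|M\|^2$. By \eqref{eq:cond}, the expected reduction is at least
\[
\pi\|Me\|^2/\|M\|^2\ge c\pi\kappa^{-2}\|e\|^2 .
\]
Iterate this bound, use \eqref{eq:init} and $x_0=z_0$, and sum over columns and frequencies by Fact~\ref{fact:fourier}. This proves part (1).

By \eqref{eq:cond}, $t$ steps of conjugate gradients on the normal equations, started at zero, give $\|e\|\le C\kappa e^{-ct/\kappa}\|z^\ddagger\|$. With \eqref{eq:init}, this proves part (2).
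\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $p=1$, so each $G_i$ has independent real $\mathcal N(0,1/N)$ entries.

\subsection{Sharpness of the singular value bound}

We construct a sequence of vectors that nearly solves the homogeneous chain. The construction is a linear message passing recursion, analyzed by the Gaussian conditioning method of \cite{Bol,BaM}.

\begin{proof}[Proof of Theorem~\ref{thm:sv}(2)]
Choose $\sqrt{1-\delta}=s_0<s_1<\dots<s_k=1$ so that $\sigma_i(s_i-s_{i-1})$ has a common value $\rho$. Since $1-s_0<\delta$,
\[
\rho=\frac{1-s_0}{\sum_i\sigma_i^{-1}}<\lim_{N\to\infty}\frac1\kappa .
\]
Put $\lambda_i=\sqrt{1-s_i^2}$ and fix an integer $J$. We write $\approx$ when a difference tends to zero in probability.

Suppose that the $G_i$ have been multiplied by a bounded number of adaptively chosen vectors. Let $\Pi_R$ and $\Pi_L$ project onto the spans of the vectors used with $G_i$ and $G_i^*$, respectively. Given this history, $(I-\Pi_L)G_i(I-\Pi_R)$ is distributed as the same compression of an independent copy of $G_i$. Hence, if $z$ is determined by the history, $\|z\|\approx1$ and $\Pi_Rz\approx0$, then
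\begin{equation}\label{eq:fresh}
G_iz\approx\Pi_LG_iz+g,
\end{equation}
where $g\sim\mathcal N(0,I/N)$ is independent of the history. Here we have added to $g$ an independent component in the range of $\Pi_L$, whose norm tends to zero. The same statement holds for $G_i^*$.

Start with independent vectors $g_i^1$ for $1\le i\le k$ and $h_i^1$ for $0\le i<k$, distributed as $\mathcal N(0,I_{n_i}/N)$ and independent of the factors. Set $h_k^j=0$ for all $j$. In round $j=1,\dots,J$, define
\[
z_0^j=-h_0^j/s_0,\qquad z_i^j=\lambda_ig_i^j-s_ih_i^j,\qquad u_i^j=s_ig_i^j+\lambda_ih_i^j\qquad(1\le i\le k).
\]
Compute $G_iz_{i-1}^j$ and then $G_i^*u_i^j$. Call the new Gaussian vectors supplied by \eqref{eq:fresh} $g_i^{j+1}$ and $h_{i-1}^{j+1}$. Define $z_i^{J+1}$ and $u_i^{J+1}$ by the same formulas.

All the Gaussian vectors are independent. By the law of large numbers, each family $(z_{i-1}^j)_j$ and $(u_i^j)_j$ is asymptotically orthonormal, so \eqref{eq:fresh} applies in every round. Also
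\[
\langle h_{i-1}^{j'},z_{i-1}^j\rangle\approx-s_{i-1}\mathbf 1_{j=j'},\qquad\langle g_i^{j'},u_i^j\rangle\approx s_i\mathbf 1_{j=j'} .
\]
Expand the projection in \eqref{eq:fresh} in the earlier query vectors. By induction on $j$, with $u_i^0=z_i^0=0$, this gives
\[
G_iz_{i-1}^j\approx g_i^{j+1}-s_{i-1}u_i^{j-1},\qquad G_i^*u_i^j\approx h_{i-1}^{j+1}+s_iz_{i-1}^{j-1}.
\]

Substitute $g_i^{j+1}=s_iu_i^{j+1}+\lambda_iz_i^{j+1}$ in the first relation and sum over $j\le J$. The vectors $\bar z_i=J^{-1/2}\sum_{j\le J}z_i^j$ satisfy $\|\bar z_i\|\approx1$ for $i<k$, $\bar z_k=0$, and
\[
\|A_i\bar z_{i-1}-\sigma_i\lambda_i\bar z_i\|\le\rho+CJ^{-1/2}+o(1).
\]
For $J$ large enough, a rank-one change of norm at most $1/\kappa$ in each $A_i$ removes these residuals. The changed product annihilates $\bar z_0$.
\end{proof}

\subsection{Least-squares and least-norm solutions}

\begin{fact}[{\cite[Theorem 1]{Sha}; see also \cite{DEM}}]\label{fact:query}
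There are absolute constants $\epsilon_0\in(0,1/2]$, $c_1>0$ and $C_1\ge1$ such that, for every $K\ge C_1$, there is a dimension $h$ with the following property. Suppose that a randomized algorithm, for every symmetric $T\in\R^{h\times h}$ with $\|T\|\le1$ and $\|T^{-1}\|\le K$ and every unit vector $v$, returns $x$ with $\|Tx-v\|\le\epsilon_0$ with probability at least $2/3$. Then it needs at least $c_1K$ products with $T$.
\end{fact}

We hide $T$ in the mean of the first factor. When $h$ is small compared with $N$, the noise has almost no effect on the associated Schur complement.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put $\eta=\epsilon_0/40$, $\mu=\prod_i5\sigma_i$ and $K=\eta/(5\mu)$. Take $c$ small enough that $3c\le\eta$ and $K\ge C_1$. Let $T$ and $v$ be as in Fact~\ref{fact:query}. With $n=N/2$, set
\[
J=\begin{pmatrix}I_n\\0\end{pmatrix},\qquad B_1=J(I_{n-h}\oplus T),\qquad B_2=\dots=B_k=JJ^*,\qquad v'=\begin{pmatrix}0\\v\end{pmatrix}\in\R^n .
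\]
We sample the noise $E_i=\sigma_iG_i$ ourselves. Then $A_2,\dots,A_k$ are known, and a product with $A_1$ or $A_1^*$ costs one product with $T$. With probability $1-o(1)$ as $N\to\infty$, we have $\|E_i\|\le3\sigma_i$ for all $i$. We work on this event.

\emph{The structure of the product.} Let $\Gamma=A_k\cdots A_2$, split into $n\times n$ blocks. Then $\|\Gamma-JJ^*\|\le e^\eta-1\le2\eta$. Define
\[
Y=-\Gamma_{11}^{-1}\Gamma_{12},\qquad\Phi=\Gamma J,\qquad\Psi=\Gamma\begin{pmatrix}Y\\I\end{pmatrix}.
\]
We have $\|Y\|\le1$ and $\|\Phi-J\|\le2\eta$, and the upper half of $\Psi$ vanishes.

Write $z=(z',z'')$ for the halves of a vector. Each $A_i$ with $i\ge2$ maps the set $\{z\ne0:\|z''\|\le\|z'\|\}$ into itself. The successive images of $(Yw,w)$ under $A_2,\dots,A_k$ end with a zero upper half, so they never enter this set. Along them $\|z\|\le\sqrt2\|z''\|$, and so $A_i$ multiplies $\|z''\|$ by at most $3\sqrt2\sigma_i\le5\sigma_i$. Hence $\|\Psi\|\le\prod_{i\ge2}5\sigma_i$. Since $\Gamma=\Phi[I,-Y]+\Psi[0,I]$, we obtain
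\begin{equation}\label{eq:split}
\|A-\Phi W\|\le\mu,\qquad\text{where } W=(I_{n-h}\oplus T)+F,\quad F=[I,-Y]E_1 .
\end{equation}

\emph{Recovering $T$ from $W$.} Split $F$ according to the sizes $n-h$ and $h$. As $\|F\|\le1/2$, the matrices
\[
H_1=\big[-F_{21}(I+F_{11})^{-1},\ I\big],\qquad H_2=\begin{pmatrix}-(I+F_{11})^{-1}F_{12}\\I\end{pmatrix}
\]
have norm at most $\sqrt2$. The Schur complement $T'$ of $I+F_{11}$ in $W$ satisfies
\[
H_1W=[0,T'],\qquad H_2^*W^*=[0,T'^*],\qquad T'-T=H_1[I,-Y]E',
\]
where $E'$ consists of the last $h$ columns of $E_1$.

The matrix $H_1[I,-Y]$ has $h$ rows and is independent of $E'$. Conditionally on any value of it with norm at most $2$, we have $\E\|T'-T\|_F^2\le4h^2/N$. So $\|T'-T\|\le\eta/K$ with probability $1-o(1)$, uniformly in $T$. On this event $\|T'^{-1}\|\le1.1K$. The formula $W^{-1}=((I+F_{11})^{-1}\oplus0)+H_2T'^{-1}H_1$ then gives $\|W^{-1}\|\le5K$, that is,
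\begin{equation}\label{eq:small}
\mu\|W^{-1}\|\le\eta .
\end{equation}

It now suffices to find $x$ with
\begin{equation}\label{eq:goal}
\|Wx-v'\|\le20\eta\qquad\text{or}\qquad\|W^*x-v'\|\le20\eta .
\end{equation}
Indeed, let $x_2$ consist of the last $h$ coordinates of $x$. Multiplying by $H_1$ or $H_2^*$ shows that $T'x_2$ or $T'^*x_2$ is within $29\eta$ of $v$. Hence $\|x_2\|\le2K$, and since $T$ is symmetric, $\|Tx_2-v\|\le31\eta\le\epsilon_0$.

\emph{Task (1).} Take $y=Jv'$. For any $x$, put $\rho=\|Wx-v'\|$. We have
\[
Ax-y=\Phi(Wx-v')+(\Phi-J)v'+(A-\Phi W)x .
\]
By \eqref{eq:split} and \eqref{eq:small}, the last term has norm at most $\eta(1+\rho)$. Choosing $x=W^{-1}v'$ shows that the optimal residual is at most $3\eta$. A successful output therefore satisfies $6\eta\ge(1-3\eta)\rho-3\eta$, which implies \eqref{eq:goal}.

\emph{Task (2).} Take $y=v'$. The same estimates give $\|Ax\|\ge(1-3\eta)\|Wx\|$ for all $x$, so $\|A^\dagger\|\le2\|W^{-1}\|$. A successful output has $\|u\|\le4\|W^{-1}\|$. The vector $x=\Phi^*u$, which needs no further access to $T$, satisfies
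\[
\|W^*x-v'\|\le\|A^*u-v'\|+\mu\|u\|\le c+4\eta .
\]
This again implies \eqref{eq:goal}.

For either task, we have solved the problem in Fact~\ref{fact:query} with $q$ products and success probability at least $3/4-o(1)\ge2/3$. Therefore $q\ge c_1K=c_1\eta/(5\mu)$.
\end{proof}

Taking $T=I/K$ in this construction also shows that the condition number of $A$ can be at least $c\prod_i(5\sigma_i)^{-1}$. Indeed $\|A\|\ge1/2$, while $\|AH_2v\|\le C/K$ and $\|H_2v\|\ge1$.

\section{Conclusion}

Under Assumption~\ref{ass}, interlacing needs no injectivity of the individual factors. It is enough to let each projection correct both neighboring unknowns, with one positive tube per unknown setting the proportion. The rate is then governed by the sum of the inverse noise levels. For least-squares and least-norm solutions, with small total noise and large widths, a cost that multiplies over the factors is unavoidable.

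We have not shown that the iteration counts in Theorem~\ref{thm:main} are optimal among all algorithms, and we have neither optimized the constants nor tested the method numerically. It also remains open whether the lower bound on $N$ can be weakened, and whether the weights can be learned during the Kaczmarz iteration itself.

\begin{thebibliography}{99}
\bibitem{AFGQ} J. Atnip, G. Froyland, C. Gonz\'alez-Tokman, A. Quas, Universal gap growth for Lyapunov exponents of perturbed matrix products, arXiv:2312.03181.
\bibitem{BY} Z. D. Bai, Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab. 21 (1993).
\bibitem{BBH} A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. 234 (2023); arXiv:2108.06312.
\bibitem{Bar} F. Barthe, On a reverse form of the Brascamp--Lieb inequality, Invent. Math. 134 (1998).
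\bibitem{BaM} M. Bayati, A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, IEEE Trans. Inform. Theory 57 (2011).
\bibitem{BDQ} S. Bednarski, J. DeWitt, A. Quas, Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise, arXiv:2507.04058.
\bibitem{Bol} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, Comm. Math. Phys. 325 (2014).
\bibitem{BM} R. D. Braatz, M. Morari, Minimizing the Euclidean condition number, SIAM J. Control Optim. 32 (1994).
\bibitem{BC} P. B\"urgisser, F. Cucker, Smoothed analysis of Moore--Penrose inversion, SIAM J. Matrix Anal. Appl. 31 (2010).
\bibitem{source} A. Castillo, J. Haddock, I. Hartsock, P. Hoyos, L. Kassab, A. Kryshchenko, K. Larripa, D. Needell, S. Suryanarayanan, K. Yacoubou-Djima, Randomized Kaczmarz methods for t-product tensor linear systems with factorized operators, arXiv:2412.10583.
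\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, Conference on Learning Theory (2026); arXiv:2602.04842.
\bibitem{DMMM} M. Derezi\'nski, M. W. Mahoney, R. A. Meyer, C. Musco, From smoothed analysis to backward error: The power of adaptive perturbations, arXiv:2611.18545.
\bibitem{GR} R. M. Gower, P. Richt\'arik, Randomized iterative methods for linear systems, SIAM J. Matrix Anal. Appl. 36 (2015).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
\bibitem{KM} M. E. Kilmer, C. D. Martin, Factorization strategies for third-order tensors, Linear Algebra Appl. 435 (2011).
\bibitem{KW} J. Kuczy\'nski, H. Wo\'zniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, SIAM J. Matrix Anal. Appl. 13 (1992).
\bibitem{Leh} F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. 121 (1999).
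\bibitem{MM} A. Ma, D. Molitor, Randomized Kaczmarz for tensor linear systems, BIT 62 (2022).
\bibitem{MNR} A. Ma, D. Needell, A. Ramdas, Iterative methods for solving factorized linear systems, SIAM J. Matrix Anal. Appl. 39 (2018).
\bibitem{MKMZ} A. Manoel, F. Krzakala, M. M\'ezard, L. Zdeborov\'a, Multi-layer generalized linear estimation, IEEE International Symposium on Information Theory (2017).
\bibitem{NT} D. Needell, J. A. Tropp, Paved with good intentions: Analysis of a randomized block Kaczmarz method, Linear Algebra Appl. 441 (2014).
\bibitem{PH} E. Parmaksiz, R. van Handel, Computing extreme singular values of free operators, arXiv:2510.23987.
\bibitem{SST} A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl. 28 (2006).
\bibitem{Sha} O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.
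\bibitem{SV} T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009).
\bibitem{ZF} A. Zouzias, N. M. Freris, Randomized extended Kaczmarz for solving least squares, SIAM J. Matrix Anal. Appl. 34 (2013).
\end{thebibliography}

\end{document}
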